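\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Lower bounds for covariance estimation]{Sharp lower bounds for covariance estimation with independent Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider independent centered Gaussian vectors $X_1,\dots,X_n\in\R^d$ with arbitrary covariance matrices $\Sigma_j$, and let $W=\sum_j(X_jX_j^T-\Sigma_j)$. We ask how far the bounds of Oliveira Santos on $W$, which concern diagonal $\Sigma_j$, can be improved. We give an explicit variational quantity $\Lambda$ such that
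\[
\E\|W\|\ge(1-\eps)\Lambda-C(\eps)\max_{|x|=1}\Big(\sum_{j\in[n]}\ip{x}{\Sigma_jx}^2\Big)^{1/2}.
\]
The error is the fourth-moment parameter alone, with no dimensional factor. The reverse inequality holds with two logarithmic error terms, so $\Lambda$ is the exact leading term whenever these are negligible. Examples show that neither of the two conditions can be dropped, and that correlated coordinates contribute a term which the free model of the data matrix misses. We also determine the $p$th moment of the $p$-Schatten norm of $W$, for all $p\ge2$, up to universal constants.
\end{abstract}

\maketitle

\section{Introduction}

The distance between a sample covariance matrix and its mean is a basic quantity in high-dimensional statistics. Let $X$ be the $d\times n$ matrix whose columns are independent vectors $X_j\sim N(0,\Sigma_j)$, and set
\[
W=XX^T-\E XX^T=\sum_{j\in[n]}(X_jX_j^T-\Sigma_j).
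\]
If all $\Sigma_j$ equal a matrix $\Sigma$ of effective rank $r=\Tr\Sigma/\|\Sigma\|$, Koltchinskii and Lounici \cite{KL} showed that $\E\|W\|\asymp\|\Sigma\|(\sqrt{nr}+r)$, and Han \cite{Han} found the exact first-order behavior as $r\to\infty$.

For columns with different laws, the most studied case is that of independent entries, $\Sigma_j=\operatorname{diag}(b_{ij}^2)_{i\in[d]}$. Let $\sigma_R$ and $\sigma_C$ be the largest Euclidean norms of a row and of a column of $(b_{ij})$. Using the comparison method of \cite{BvH}, Cai, Han and Zhang \cite{CHZ} bounded $\E\|W\|$ with leading term $2\sigma_R\sigma_C+\sigma_C^2$. Oliveira Santos \cite{OS} obtained the leading term
\begin{equation}\label{eq:OS}
2(1\vee\beta_\infty)\sigma_\infty+\sigma_C^2,\qquad \sigma_\infty^2=\max_{i\in[d]}\sum_{j\in[n]}\sum_{l\ne i}b_{ij}^2b_{lj}^2,
\end{equation}
where $\beta_\infty$ is an explicit ratio of parameters of the profile. That paper brings out the role of the fourth-moment parameter $\max_i\sum_jb_{ij}^4$. It also treats Schatten norms and proves lower bounds with unspecified constants.

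General covariances fall within the theory of intrinsic freeness \cite{BBvH,BrvH}, which was made two-sided in \cite{BCSvH} and sharpened in \cite{BKNPW}. There the leading term is the norm of a free model. The error involves a power of the logarithm of the dimension and a parameter $v$, where $v^2$ is the norm of the covariance matrix of all the entries. Applied to $X$, this theory gives errors that grow with $\|\E XX^T\|$, which can be arbitrarily large compared with $\E\|W\|$. Applied to $W$, it needs $v(W)$ to be small, which fails in simple cases (Example \ref{ex:frame}).

We identify the leading term under fourth-moment conditions, without assuming that the $\Sigma_j$ commute. Define
\begin{align*}
&\bullet\ \sigma^2=\|\E W^2\|=\Big\|\sum_{j\in[n]}\big(\Tr(\Sigma_j)\Sigma_j+\Sigma_j^2\big)\Big\|;\\
&\bullet\ \bs^2=\max_{|x|=1}\sum_{j\in[n]}\ip{x}{\Sigma_jx}^2;\\
&\bullet\ \sigma_C^2=\max_{j\in[n]}\Tr\Sigma_j,\qquad \sigma_*^2=\max_{j\in[n]}\|\Sigma_j\|.
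\end{align*}
For independent entries, $\bs^2=\max_i\sum_jb_{ij}^4$, $\sigma_*=\max b_{ij}$ and $\sigma_\infty\le\sigma\le\sigma_\infty+\sqrt2\,\bs$. Call a real positive definite matrix $M$ \emph{admissible} if $\Tr(\Sigma_jM)<1$ for every $j$, and put
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{M\text{ admissible}}\bigg\|M^{-1}+\sum_{j\in[n]}\frac{\Tr(\Sigma_jM)\Sigma_j+\Sigma_jM\Sigma_j}{1-\Tr(\Sigma_jM)}\bigg\|.
\end{equation}
We will check that $\sigma\vee\sigma_C^2\le\Lambda\le2\sigma+\sigma_C^2$. Our main result is a dimension-free lower bound.

\begin{thm}\label{thm:lower}
Let $X_j\sim N(0,\Sigma_j)$, $j\in[n]$, be independent. For every $0<\eps\le1/2$,
\[
\E\|W\|\ge(1-\eps)\Lambda-C(\eps)\bs,
\]
where $C(\eps)=\eps^{-C}$ and $C$ is a universal constant.
\end{thm}

The next theorem shows that $\Lambda$ is attained.

\begin{thm}\label{thm:upper}
In the setting of Theorem \ref{thm:lower}, with $\ell=\log(1+(n\wedge d))$,
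\[
\E\|W\|\le(1+\eps)\Lambda+C(\eps)\big(\bs\sqrt\ell+\sigma_*^2\ell\big).
\]
\end{thm}

Thus $\E\|W\|=(1+o(1))\Lambda$ along any sequence of such models for which
\begin{equation}\label{eq:cond}
\bs\sqrt\ell=o(\sigma+\sigma_C^2)\quad\text{and}\quad\sigma_*^2\ell=o(\sigma+\sigma_C^2).
\end{equation}
Under \eqref{eq:cond}, this settles how far \eqref{eq:OS} can be improved. The factor $\beta_\infty$ can be removed. What remains cannot be lowered for any profile $(b_{ij}^2)$ with constant row sums and constant column sums. For other profiles it can be lowered by a factor of at most $3$, and the value $3$ occurs. In neither condition of \eqref{eq:cond} can $o(\cdot)$ be replaced by a small constant multiple. We make no claim about the leading constant when \eqref{eq:cond} fails, and the exponent in $C(\eps)$ is large and not optimized.

Without the terms $\Sigma_jM\Sigma_j$, the expression \eqref{eq:Lambda} is the Lehner-type formula \cite{Lehner,PvH} for the upper edge of the free model $X_{\rm free}X_{\rm free}^*-\E XX^T$ considered in \cite{BBvH,OS}. For correlated coordinates that formula can be too small by a factor $\sqrt2$, even under \eqref{eq:cond}.

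We turn to the Schatten norms $\|A\|_{S_p}^p=\Tr|A|^p$. Define
\begin{align*}
&\bullet\ \sigma_p=\big\{\Tr(\E W^2)^{p/2}\big\}^{1/p};\\
&\bullet\ \bs_p=\max_{(y_i)}\Big\{\sum_{i\in[d]}\Big[\sum_{j\in[n]}\ip{y_i}{\Sigma_jy_i}^2\Big]^{p/2}\Big\}^{1/p};\\
&\bullet\ \sigma_{C,p}^2=\Big\{\sum_{j\in[n]}(\Tr\Sigma_j)^p\Big\}^{1/p},\qquad\sigma_{*,p}^2=\Big\{\sum_{j\in[n]}\|\Sigma_j\|^p\Big\}^{1/p},
\end{align*}
where the maximum is over orthonormal bases of $\R^d$. For independent entries, convexity shows that the canonical basis attains it.

\begin{thm}\label{thm:schatten}
Let $X_j\sim N(0,\Sigma_j)$, $j\in[n]$, be independent. For every real $p\ge2$,
\[
(\E\Tr|W|^p)^{1/p}\asymp\sigma_p+\sigma_{C,p}^2+\sqrt p\,\bs_p+p\,\sigma_{*,p}^2,
\]
with constants that do not depend on $p$.
\end{thm}

With constants depending on $p$, such an estimate follows from the noncommutative Rosenthal inequality \cite{JX}. The uniform statement is an analogue for $W$ of the theorem of Lata\l a, van Handel and Youssef \cite{LvHY} on matrices with independent entries. Both the upper and the lower Schatten bound of \cite{OS} can differ from it by a power of the dimension (Example \ref{ex:schatten}).

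\subsection{Main ideas of the proof}

For Theorem \ref{thm:lower}, we suppose that $\|W\|$ is noticeably smaller than $\Lambda$ on an event that is not too rare. The average of the resolvent over that event then beats the infimum in \eqref{eq:Lambda}. To see this, we derive an approximate equation for the mean resolvent by removing one column at a time. This step is classical in outline (see \cite{BZ}, and \cite{HT} for matrix-valued equations). The point here is that $\bs$ alone controls the error in operator norm.

For the upper bounds, we let $W$ act on vector-valued polynomials of low degree, as in \cite{BKNPW}. We split each polynomial according to the columns on which it depends; a related splitting is used by Fang \cite{Fang} and Meller \cite{Meller}. The main tool is a deterministic leave-one-out inequality, Lemma \ref{lem:loo}. Its proof uses a logarithmic barrier, in the spirit of Lewis weights \cite{Lewis} and of \cite{BSS}. Finally, we remove one direction and one column at a time, which takes the place of the block decomposition in \cite{LvHY}.

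\subsection{Outline of the paper}

Section \ref{sec:proofs} contains the upper bounds and Section \ref{sec:examples} the examples. Theorem \ref{thm:lower} and the lower bound of Theorem \ref{thm:schatten} are proved in Section \ref{sec:lower}.

\bigskip
\textit{Notation.} The letters $C,c$ stand for positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. For a random scalar or vector, $\|\xi\|_{L_s}=(\E|\xi|^s)^{1/s}$. Integration over the $j$th column alone is denoted by $\E_j$.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Columns with $\Sigma_j=0$ are discarded, and all statements are trivial if no column remains. Put
\[
Y_j=X_jX_j^T-\Sigma_j,\quad S_j(M)=\Tr(\Sigma_jM)\Sigma_j+\Sigma_jM\Sigma_j,\quad R(M)=\sum_{j\in[n]}\frac{S_j(M)}{1-\Tr(\Sigma_jM)}.
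\]
Then $\E W^2=\sum_jS_j(I)$ and $\Lambda=\inf\|M^{-1}+R(M)\|$. If $M$ is admissible and $0\preceq M'\preceq M$, then $R(M')\preceq R(M)$. We also have $\sigma_*^2\le\bs$, and for every Hermitian $Q\succeq0$,
\begin{equation}\label{eq:weak}
\sum_{j\in[n]}\Tr(\Sigma_jQ)^2\le\bs^2(\Tr Q)^2.
\end{equation}
To see this, replace $Q$ by its real part, diagonalize it, and use the triangle inequality in $\R^n$.

\begin{lemma}\label{lem:basic}
We have $\sigma\vee\sigma_C^2\le\Lambda\le2\sigma+\sigma_C^2$. Moreover, $\Lambda$ does not increase when columns are deleted, or when every $\Sigma_j$ is replaced by $P\Sigma_jP$ for an orthogonal projection $P$.
\end{lemma}

\begin{proof}
The choice $M=I/(\sigma+\sigma_C^2)$ gives the upper bound. Let $M$ be admissible and $\lambda=\|M^{-1}+R(M)\|$. Then $M\succeq I/\lambda$. Hence $\sigma_C^2<\lambda$ and $\lambda I\succeq R(M)\succeq\E W^2/\lambda$, which gives the lower bound.

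The claim about deletion is clear. For the last claim, set $P^\perp=I-P$ and $M'=(PM^{-1}P+P^\perp M^{-1}P^\perp)^{-1}$. For every $x$,
\[
\ip{x}{PM'Px}=\max_{y=Py}\big(2\ip xy-\ip y{M^{-1}y}\big)\le\ip x{Mx}.
\]
So $M'$ is admissible for the new family, and the corresponding matrix in \eqref{eq:Lambda} is at most $P(M^{-1}+R(M))P+P^\perp M^{-1}P^\perp\preceq\lambda I$.
\end{proof}

Below, $\zeta_1,\dots,\zeta_n$ are independent standard complex Gaussian vectors, with $\E\zeta_j\zeta_j^*=I$ and $\E\zeta_j\zeta_j^T=0$. The next lemma combines a net with hypercontractivity, as in \cite{Meller}.

\begin{lemma}\label{lem:few}
Let $0<\eps\le1$. Let $V$ have at most $m$ columns $V_j=A_j\zeta_j$, where the $A_j$ are deterministic, $\Tr A_jA_j^*\le1$ and $\|A_j\|^2\le\eps^2/m$. If $h$ is a $\CC^d$-valued polynomial in $(\zeta_j)$ of degree at most $m$, then
\[
\E(1\vee\|V\|^2)|h|^2\le(1+C\eps)\E|h|^2.
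\]
\end{lemma}

\begin{proof}
Since $\E V^*V\preceq I$, we have $1\vee\|V\|^2\le1+\Delta$, where $\Delta=\|V^*V-\E V^*V\|$. For a unit vector $y$, the covariance of the complex Gaussian vector $Vy$ has trace at most $1$ and norm at most $\eps^2/m$. Bernstein's inequality \cite{Ver} gives $\||Vy|^2-\E|Vy|^2\|_{L_{2m}}\lesssim\eps$. Taking a $1/4$-net of the sphere with at most $9^{2m}$ points, we get $\|\Delta\|_{L_{2m}}\lesssim\eps$.

Gaussian hypercontractivity \cite{Janson} states that $\|h\|_{L_s}^2\le(s-1)^m\|h\|_{L_2}^2$ for $s\ge2$. For $s=4m/(2m-1)$, the factor is at most $e^2$. By H\"older's inequality, $\E\Delta|h|^2\le\|\Delta\|_{L_{2m}}\|h\|_{L_s}^2\lesssim\eps\E|h|^2$.
\end{proof}

In the following inequality, what matters is that the matrix in the $j$th denominator does not depend on $u_j$.

\begin{lemma}\label{lem:loo}
Let $A\succ0$ be Hermitian, let $\eps>0$, and let $(u_j)$ be nonzero vectors of $\CC^d$. With every finite set $T$ of indices one can associate a matrix $A_T\succeq A$, which is a continuous function of $A$ and $(u_j)_{j\in T}$ only, in such a way that
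\[
\Tr(A_T-A)\le\frac{\|A\|\,|T|}{\eps},\qquad\sum_{j\in T}\frac{u_ju_j^*}{u_j^*A_{T\setminus j}u_j}\preceq(1+\eps)A^{-1}.
\]
\end{lemma}

\begin{proof}
For $w\in(0,\infty)^T$, set
\[
D_T(w)=A^{-1}-\sum_{j\in T}w_ju_ju_j^*,\qquad F_T(w)=\sum_{j\in T}\log w_j+\eps\log\det D_T(w).
\]
On the bounded convex set where $D_T(w)\succ0$, the function $F_T$ has negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique maximizer $w^T$, which depends continuously on the data. Let $A_T=D_T(w^T)^{-1}\succeq A$, with $A_\varnothing=A$. The first-order conditions read $w_j^Tu_j^*A_Tu_j=1/\eps$. Summing them gives
\[
\Tr A^{-1}(A_T-A)=\Tr\big(A^{-1}-D_T(w^T)\big)A_T=|T|/\eps,
\]
and the trace bound follows.

Fix $j\in T$. For $v$ in the domain of $F_{T\setminus j}$, let $s(v)=u_j^*D_{T\setminus j}(v)^{-1}u_j$. Then
\[
F_T(v,w_j)=F_{T\setminus j}(v)+\log w_j+\eps\log(1-w_js(v)).
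\]
The maximum over $w_j$ is attained at $1/((1+\eps)s(v))$, and equals $F_{T\setminus j}(v)-\log s(v)$ plus a constant. Thus the restriction $v^*$ of $w^T$ to $T\setminus j$ maximizes $F_{T\setminus j}-\log s$, while $w^{T\setminus j}$ maximizes $F_{T\setminus j}$. It follows that
\[
\log s(v^*)-\log s(w^{T\setminus j})\le F_{T\setminus j}(v^*)-F_{T\setminus j}(w^{T\setminus j})\le0.
\]
Hence $(1+\eps)w_j^T=1/s(v^*)\ge1/(u_j^*A_{T\setminus j}u_j)$. Since $\sum_jw_j^Tu_ju_j^*\preceq A^{-1}$, the proof is complete.
\end{proof}

\subsection{The upper bounds}

Let $\mathcal P_m$ be the subspace of $L_2$ formed by the $\R^d$-valued polynomials of degree at most $m$ in the entries of $X$. Both upper bounds rest on the following estimate.

\begin{propo}\label{prop:poly}
For $m\ge1$, $0<\eps\le1/2$ and $f\in\mathcal P_m$, we have $|\E\ip f{Wf}|\le K_m\E|f|^2$, where
\[
K_m=(1+\eps)\Lambda+C\eps^{-3}\big(\sqrt m\,\bs+m\sigma_*^2\big).
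\]
\end{propo}

We first deduce the upper bounds from it. Fix an orthonormal basis $x_1,\dots,x_d$, let $P_k$ be the projection onto the span of $x_k,\dots,x_d$, and put
\[
W_k=\sum_{j\ge k}P_kY_jP_k.
\]
Then $W_1=W$, and $W_k=0$ for $k>n\wedge d$. The matrix $W_k$ is the analogue of $W$ for the vectors $(P_kX_j)_{j\ge k}$. We denote the parameters of this family by $\Lambda(k)$, $\bs(k)$, $K_m(k)$, and so on.

\begin{lemma}\label{lem:peel}
Let $\phi:\R\to\R$ be convex, and suppose that its right derivative $\psi$ satisfies $|\psi(t)|\le L|t|^q$ for some $q\ge1$. For $k\le n\wedge d$ and $K=K_{2\lceil q\rceil+1}(k)$,
\[
\E\Tr\phi(W_k)-\E\Tr\phi(W_{k+1})\le4LK^{q+1}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil q\rceil$, and form the spaces $\mathcal P_m$ from $(P_kX_j)_{j\ge k}$. By Proposition \ref{prop:poly}, multiplication by $W_k$, compressed to $\mathcal P_{2r+1}$, is a symmetric operator of norm at most $K$. If $f\in\mathcal P_1$, then $W_k^if\in\mathcal P_{2r+1}$ for $i\le r$, so $\|W_k^if\|_{L_2}\le K^i\|f\|_{L_2}$. Jensen's inequality for the spectral measure of $f$ gives
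\begin{equation}\label{eq:psi}
\|\psi(W_k)f\|_{L_2}\le LK^q\|f\|_{L_2},\qquad f\in\mathcal P_1.
\end{equation}

Let $x=x_k$ and $\xi=P_{k+1}X_k$. Then
\[
W_k-W_{k+1}=x(W_kx)^T+(P_{k+1}W_kx)x^T+\xi\xi^T-\E\xi\xi^T.
\]
We use Klein's inequality $\Tr\phi(A)-\Tr\phi(B)\le\Tr\psi(A)(A-B)$ with $A=W_k$ and $B=W_{k+1}$. Applying \eqref{eq:psi} to $x$, to $\xi$ and to the eigenvectors of $\E\xi\xi^T$, we bound the expected right-hand side by $2LK^q(\|W_kx\|_{L_2}+\E|\xi|^2)$. Finally, $\|W_kx\|_{L_2}\le K$ and $\E|\xi|^2\le\sigma_C(k)^2\le\Lambda(k)\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $q_k=\lceil4\eps^{-1}\log(k/\eps)\rceil$, so that $(1+\eps)^{q_k}\ge(k/\eps)^2$. Set
\[
K=\max_{k\le n\wedge d}K_{2q_k+1}(k),\qquad a=(1+\eps)K,\qquad\phi(t)=(|t|-a)_+.
\]
Lemma \ref{lem:peel} applies at step $k$ with $q=q_k$ and $L=a^{-q_k}$. Summing over $k$, we get
\[
\E\|W\|\le a+\E\Tr\phi(W)\le a+4K\sum_{k\ge1}\eps^2k^{-2}\le(1+5\eps)K.
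\]
We have $\Lambda(k)\le\Lambda$ by Lemma \ref{lem:basic}, and $q_k\lesssim\eps^{-2}\log(k+1)$. After rescaling $\eps$, this gives
\begin{equation}\label{eq:dimfree}
\E\|W\|\le(1+\eps)\Lambda+C(\eps)\max_{k\le n\wedge d}\Big\{\bs(k)\sqrt{\log(k+1)}+\sigma_*(k)^2\log(k+1)\Big\}
\end{equation}
for every orthonormal basis and every ordering of the columns. The theorem follows because $\bs(k)\le\bs$ and $\sigma_*(k)\le\sigma_*$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:schatten}]
Apply Lemma \ref{lem:peel} with $\phi(t)=|t|^p$, $L=p$, $q=p-1$ and $\eps=1/2$. Together with Lemma \ref{lem:basic}, it yields
\begin{equation}\label{eq:sum}
(\E\Tr|W|^p)^{1/p}\lesssim\Big\{\sum_{k\le n\wedge d}\big[\sigma(k)+\sqrt p\,\bs(k)+\sigma_C(k)^2+p\,\sigma_*(k)^2\big]^p\Big\}^{1/p}.
\end{equation}
Order the columns so that $a_j=\Tr\Sigma_j+p\|\Sigma_j\|$ is nonincreasing. Then $\sigma_C(k)^2+p\,\sigma_*(k)^2\le2a_k$.

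Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\E W^2$, with eigenvalues $s_1^2\ge\dots\ge s_d^2$. Choose $y_i$ successively to maximize $\sum_j\ip y{\Sigma_jy}^2$ among the unit vectors orthogonal to $y_1,\dots,y_{i-1}$, and call the maximum $t_i^2$. Obtain $(x_k)$ by the Gram--Schmidt process from $v_1,y_1,v_2,y_2,\dots$, skipping dependent vectors. For $i=\lceil k/2\rceil$, the range of $P_k$ is orthogonal to $v_l$ and $y_l$ for all $l<i$. Hence $\bs(k)\le t_i$. Also $\sigma(k)\le s_i$, because
\[
\E W_k^2=\sum_{j\ge k}\E(P_kY_jP_k)^2\preceq P_k(\E W^2)P_k.
\]
Insert these bounds in \eqref{eq:sum}, and use $\sum_is_i^p=\sigma_p^p$ and $\sum_it_i^p\le\bs_p^p$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}

Assume $\E|f|^2=1$ and let $\kappa=\eps^{-3}(\sqrt m\,\bs+m\sigma_*^2)$. Choose an admissible $M_0$ whose value in \eqref{eq:Lambda} is at most $\Lambda+\kappa$. Then $M=(M_0^{-1}+\kappa I)^{-1}$ is admissible, and
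\begin{equation}\label{eq:M}
\|M\|\le1/\kappa,\qquad M^{-1}+R(M)\preceq(\Lambda+2\kappa)I.
\end{equation}

\textit{Step 1: splitting by columns.} Write $X_j=\Sigma_j^{1/2}g_j$ with independent standard Gaussian vectors $g_j=(g_{ja})_{a\in[d]}$, and expand $f$ in products of monic Hermite polynomials of the $g_{ja}$. Let $f_T$ collect the terms that involve exactly the vectors $g_j$ with $j\in T$. The $f_T$ are orthogonal and vanish for $|T|>m$. Moreover, $\E\ip{f_T}{Y_jf_U}=0$ unless $T\setminus j=U\setminus j$ and $j\in T\cup U$. Therefore
\begin{equation}\label{eq:split}
\E\ip f{Wf}=\sum_{|T|\le m}\sum_{j\in T}\Big(2\E\ip{f_T}{Y_jf_{T\setminus j}}+\E\ip{f_T}{Y_jf_T}\Big).
\end{equation}

We pass to complex variables by the Segal--Bargmann isometry $h\mapsto\hat h$, which replaces the $r$th monic Hermite polynomial of $g_{ja}$ by $\zeta_{ja}^r$. Multiplication by $g_{ja}$ becomes $\zeta_{ja}+\partial_{ja}$, and $\partial_{ja}$ is the adjoint of multiplication by $\zeta_{ja}$ on holomorphic polynomials. Let $Z_j=\Sigma_j^{1/2}\zeta_j$. For $j\in T$, set
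\[
\alpha=Z_j^*\hat f_T,\qquad\beta=Z_j^T\hat f_{T\setminus j},\qquad\gamma=Z_j^T\hat f_T,
\]
where we suppress the dependence on $(T,j)$.

Since $f_{T\setminus j}$ does not involve $g_j$, the transform of $Y_jf_{T\setminus j}$ is $Z_jZ_j^T\hat f_{T\setminus j}$. Thus $\E\ip{f_T}{Y_jf_{T\setminus j}}=\E\bar\alpha\beta$. The transform of $\ip{X_j}{f_T}$ is the orthogonal projection of $\alpha+\gamma$ onto the holomorphic polynomials. Thus
\[
|\E\ip{f_T}{Y_jf_T}|\le(1+\eps)\E|\alpha|^2+(1+\eps^{-1})\E|\gamma|^2+\sigma_*^2\E|f_T|^2.
\]
With $u=\Sigma_j^{1/2}\hat f_T$, the relation $\partial_{ja}\zeta_{jb}=\zeta_{jb}\partial_{ja}+\delta_{ab}$ and the Cauchy--Schwarz inequality give
\[
\E|\gamma|^2=\E|u|^2+\sum_{a,b}\E\overline{\partial_{jb}u_a}\,\partial_{ja}u_b\le\sigma_*^2\Big(\E|\hat f_T|^2+\sum_a\E|\partial_{ja}\hat f_T|^2\Big).
\]
Both $|T|$ and the degree of $\hat f_T$ are at most $m$, so $\sum_{j\in T}\E|\gamma|^2\le2m\sigma_*^2\E|f_T|^2$. Hence \eqref{eq:split} implies
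\begin{equation}\label{eq:ab}
|\E\ip f{Wf}|\le(1+\eps)\sum_{|T|\le m}\sum_{j\in T}\E\big(2|\alpha\beta|+|\alpha|^2\big)+C\kappa.
\end{equation}

\textit{Step 2: choice of weights.} Let $\mu_j=\Tr(\Sigma_jM)<1$. Call $j$ \emph{heavy} if $\mu_j>\eps$, and \emph{light} otherwise. Put $V_j=(\mu_j\vee\eps)^{-1/2}M^{1/2}Z_j$. For $|T|\le m$, let $\Pi_T$ be the projection onto the span of the $V_j$ with $j\in T$ heavy. Apply Lemma \ref{lem:loo} to the vectors $Z_j$ with $j\in T$ light, and to
\[
A=M^{1/2}(I-\Pi_T+\eps^{-1}\Pi_T)M^{1/2}.
\]
Write the resulting matrix as $M+Q_T$. Then $Q_T\succeq0$ depends only on $(Z_j)_{j\in T}$, and by \eqref{eq:M},
\begin{equation}\label{eq:Q}
\Tr Q_T\le\Tr(A-M)+\frac{m\|A\|}{\eps}\le\frac{2m}{\eps^2\kappa}.
\end{equation}
For light $j\in T$, let $s=Z_j^*(M+Q_{T\setminus j})Z_j$. We use the elementary bounds
\begin{equation}\label{eq:amgm}
2|\alpha\beta|+|\alpha|^2\le
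\begin{cases}
\dfrac{|\alpha|^2}{\mu_j}+\dfrac{\mu_j}{1-\mu_j}|\beta|^2,&j\text{ heavy},\\[3mm]
\dfrac{|\alpha|^2}{s}+|\alpha|^2+s|\beta|^2,&j\text{ light}.
\end{cases}
\end{equation}

\textit{Step 3: the terms with $\alpha$.} Fix $T$. Let $h=M^{-1/2}\hat f_T$, and let $V$ have columns $(V_j)_{j\in T}$. Removing a light index does not change $\Pi_T$, so Lemma \ref{lem:loo} gives
\[
\sum_{j\in T\text{ light}}\frac{|\alpha|^2}s\le(1+\eps)\big(|h-\Pi_Th|^2+\eps|\Pi_Th|^2\big).
\]
From the definition of $V$,
\[
\sum_{j\in T\text{ heavy}}\frac{|\alpha|^2}{\mu_j}\le\|V\|^2|\Pi_Th|^2,\qquad\sum_{j\in T\text{ light}}|\alpha|^2\le\eps\|V\|^2|h|^2.
\]
The three sums add up to at most $(1+3\eps)(1\vee\|V\|^2)|h|^2$. The covariance of $V_j$ has trace at most $1$ and norm at most $\sigma_*^2/(\eps\kappa)\le\eps^2/m$. By Lemma \ref{lem:few}, the terms of \eqref{eq:amgm} with $\alpha$ contribute in total at most
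\[
(1+C\eps)\sum_T\E\hat f_T^*M^{-1}\hat f_T.
\]

\textit{Step 4: the terms with $\beta$.} We group them by $U=T\setminus j$ and write $v=\hat f_U$. For $j\notin U$, the vector $Z_j$ is independent of $(v,Q_U)$. Hence $\E_j|\beta|^2=v^*\Sigma_jv$, and for light $j$ the complex Wick formula gives
\[
\E_js|\beta|^2=\bar v^*S_j(M+Q_U)\bar v\le v^*S_j(M)v+2\Tr(\Sigma_jQ_U)\,v^*\Sigma_jv.
\]
Here we used that $S_j(M)$ is real and that $\Sigma_jQ_U\Sigma_j\preceq\Tr(\Sigma_jQ_U)\Sigma_j$. By the Cauchy--Schwarz inequality, \eqref{eq:weak} and \eqref{eq:Q},
\[
\sum_j\Tr(\Sigma_jQ_U)\,v^*\Sigma_jv\le\bs^2\Tr(Q_U)|v|^2\le2\kappa|v|^2.
\]
So the terms of \eqref{eq:amgm} with $\beta$, heavy and light together, contribute at most $\sum_U\E\hat f_U^*R(M)\hat f_U+4\kappa$.

Combining Steps 3 and 4 with \eqref{eq:M} and \eqref{eq:ab}, we obtain $|\E\ip f{Wf}|\le(1+C\eps)\Lambda+C\kappa$. Replacing $\eps$ by $\eps/C$ completes the proof.\qed

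\section{Examples}\label{sec:examples}

We begin with the two extreme cases for the leading term $2\sigma_\infty+\sigma_C^2$ of \cite{OS}.

\begin{exa}
Assume that $\Tr\Sigma_j=a$ for all $j$ and that $\sum_j\Sigma_j=bI$, so that $na=db$. Let $M$ be admissible and $t=\Tr M/d$. The numbers $\Tr(\Sigma_jM)$ have average $at$. Taking normalized traces and using Jensen's inequality, we get
\[
\|M^{-1}+R(M)\|\ge\frac1t+\frac{abt}{1-at}\ge a+2\sqrt{ab}.
\]
Theorem \ref{thm:lower} then gives, for every such family and in every dimension,
\[
\E\|W\|\ge(1-\eps)(2\sqrt{ab}+a)-C(\eps)\bs.
\]
For independent entries, $2\sqrt{ab}+a\ge2\sigma_\infty+\sigma_C^2$. So this leading term cannot be lowered for any such profile with $\bs=o(\Lambda)$.
\end{exa}

\begin{exa}
Work in $\R^{2N+1}$ with basis $e_0,\dots,e_{2N}$, and take the diagonal matrices
\[
\Sigma_j=N^{-3/4}e_0e_0^T+N^{-1/4}e_je_j^T\quad(j\in[N]),\qquad\Sigma_{N+1}=\frac1N\sum_{i>N}e_ie_i^T.
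\]
As $N\to\infty$, the parameters $\sigma$, $\sigma_\infty$ and $\sigma_C$ tend to $1$, while $\bs=\sigma_*^2=N^{-1/4}$. Thus \eqref{eq:cond} holds. Fix $0<\delta<1$, and let $M$ be diagonal, with entry $1/\delta$ at $e_0$ and $1-\delta$ elsewhere. For large $N$ it is admissible. The matrix $M^{-1}+R(M)$ is diagonal, with entry $1+o(1)$ at $e_0$ and $(1-\delta)^{-1}+o(1)$ elsewhere. As $\delta$ is arbitrary, $\Lambda\to1$. Hence
\[
\E\|W\|\to1,\qquad2\sigma_\infty+\sigma_C^2\to3.
\]
By Lemma \ref{lem:basic} and Theorem \ref{thm:lower}, no larger limiting ratio is possible under \eqref{eq:cond}.
\end{exa}

The next example shows the effect of correlated coordinates.

\begin{exa}\label{ex:frame}
Since $\Tr R(M)\ge\Tr(M\E W^2)$, taking traces in \eqref{eq:Lambda} shows that
\begin{equation}\label{eq:iso}
\E W^2=\sigma^2I\quad\Longrightarrow\quad2\sigma\le\Lambda\le2\sigma+\sigma_C^2.
\end{equation}
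Let $\Sigma_j=u_ju_j^T$, where the $u_j$ are unit vectors with $\sum_ju_ju_j^T=(n/d)I$. Then $\E W^2=(2n/d)I$ and $\sigma_C=\sigma_*=1$. Therefore
\[
\E\|W\|=(2\sqrt2+o(1))\sqrt{n/d}\quad\text{whenever}\quad\ell\max_{|x|=1}\sum_j\ip{u_j}x^4+\ell^2=o(n/d).
\]
The $n=2^d$ normalized sign vectors satisfy the condition, since for them the maximum is at most $3n/d^2$. If the terms $\Sigma_jM\Sigma_j$ were dropped from \eqref{eq:Lambda}, a multiple of the identity would give the value $2\sqrt{n/d}+1$, which is too small by a factor $\sqrt2$. Note also that $v(W)^2\ge\operatorname{Var}(\Tr W/\sqrt d)=\sigma^2$, so $v(W)$ is never small for these models.
\end{exa}

\begin{exa}
Let $\Sigma_j=\Sigma$ have effective rank $r$. Use an eigenbasis of $\Sigma$ in \eqref{eq:dimfree}, with the eigenvalues in decreasing order. The $k$th eigenvalue is at most $\|\Sigma\|(1\wedge r/k)$, so the maximum in \eqref{eq:dimfree} is $O(\|\Sigma\|(\sqrt{n\log2r}+\log2r))$. Since $\Lambda\ge\|\Sigma\|(\sqrt{nr}\vee r)$, we get $\E\|W\|=(1+o(1))\Lambda$ as soon as $r\to\infty$. This is the regime treated by Han \cite{Han}.
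\end{exa}

We now show that both conditions in \eqref{eq:cond} are needed. In the next two examples, $\delta>0$ is fixed and $N\to\infty$.

\begin{exa}\label{ex:columns}
Let $\Sigma_1,\dots,\Sigma_n$ be the projections onto disjoint blocks of $N$ coordinates, with $d=nN$ and $n=\lceil e^{\delta N}\rceil$. Then $\sigma_C^2=N$, $\sigma^2=N+1$ and $\bs=\sigma_*=1$. Hence $\Lambda\sim N$, $\bs\sqrt\ell=o(\Lambda)$ and $\sigma_*^2\ell\sim\delta\Lambda$. By Cram\'er's theorem, each $|X_j|^2$ exceeds $(1+\sqrt\delta)N$ with probability at least $e^{-\delta N/4-o(N)}$. Since $\|W\|\ge\max_j|X_j|^2-1$,
\[
\E\|W\|\ge(1+\sqrt\delta-o(1))\Lambda.
\]
\end{exa}

\begin{exa}
Take $k=\lceil e^{\delta^2N}\rceil$ disjoint blocks of $N$ coordinates. On each block, take $L$ columns with covariance $uu^T/\sqrt{L2^N}$ for every $u\in\{-1,1\}^N$. Then $\E W^2=2NI$ and $\bs^2\le3$, and $\sigma_C=\sigma_*\to0$ as $L\to\infty$. By the central limit theorem, the blocks of $W$ converge in law to $\sqrt2(H_i+\gamma_iI)$. Here $H_i$ is symmetric with zero diagonal, and the $\gamma_i$ and all entries above the diagonals are independent standard Gaussian variables. Looking at the block with the largest $\gamma_i$ and using the semicircle law, we see that the expected norm of the limit is at least
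\[
\sqrt2\Big(\E\lambda_{\max}(H_1)+\E\max_i\gamma_i\Big)\ge\sqrt{2N}\,\big(2+\sqrt2\,\delta-o(1)\big).
\]
Let $L$ grow fast enough with $N$. Then $\Lambda\sim2\sqrt{2N}$ by \eqref{eq:iso}, $\sigma_*^2\ell=o(\Lambda)$, and $\bs\sqrt\ell\le\delta\Lambda$ for large $N$. Nevertheless,
\[
\E\|W\|\ge(1+\delta/\sqrt2-o(1))\Lambda.
\]
\end{exa}

\begin{exa}\label{ex:schatten}
Take the profile of Example \ref{ex:columns}, now with $n=N$, and let $p=4$. Theorem \ref{thm:schatten} gives $(\E\Tr W^4)^{1/4}\asymp\sigma_{C,4}^2=N^{5/4}$. The lower bound of \cite[Proposition 4.1]{OS} is of order $N$, and the upper bound of \cite[Theorem 1.2]{OS} is at least $d^{1/4}\sigma_C^2=N^{3/2}$.
\end{exa}

\begin{remark}
As stated, the case $\beta_\infty\le1$ of \cite[Theorem 1.1]{OS} has no error term involving $\bs$. Such a term has to be added. Let $d=4$, and let $(b_{ij})$ consist of one column with all entries $1/2$, followed by $L$ copies of the identity matrix. Then $\beta_\infty=1/\sqrt3$, and none of $\sigma_\infty$, $\sigma_C$, $\sigma_*$ and $n\wedge d$ depends on $L$. Yet $\E\|W\|\ge\E|W_{11}|\to\infty$ as $L\to\infty$.
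\end{remark}

\section{Lower bounds}\label{sec:lower}

We start with the Schatten norms.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:schatten}]
The map $A\mapsto\Tr A^{p/2}$ is convex on positive semidefinite matrices, so $\E\Tr|W|^p\ge\sigma_p^p$.

For every orthonormal basis, $\Tr|W|^p\ge\sum_i|\ip{y_i}{Wy_i}|^p$. Let $\gamma_j,\gamma_j'$ be independent standard Gaussian variables. Then $\ip y{Wy}$ has the law of $\sum_js_j(\gamma_j^2-1)$, with $s_j=\ip y{\Sigma_jy}$. Since $\gamma_j^2-\gamma_j'^2$ has the law of $2\gamma_j|\gamma_j'|$, symmetrization and Jensen's inequality give
\[
\|\ip y{Wy}\|_{L_p}\ge\Big\|\sum_js_j\gamma_j|\gamma_j'|\Big\|_{L_p}\gtrsim\Big\|\sum_js_j\gamma_j\Big\|_{L_p}\gtrsim\sqrt p\,\Big(\sum_js_j^2\Big)^{1/2}.
\]
This yields the term $\sqrt p\,\bs_p$.

The Clarkson--McCarthy inequality \cite{McC} states that $\|A+B\|_{S_p}^p+\|A-B\|_{S_p}^p\ge2\|A\|_{S_p}^p+2\|B\|_{S_p}^p$ for $p\ge2$. Iterating it with independent random signs $\epsilon_j$, and then removing the signs, we get
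\[
\sum_j\E\|Y_j\|^p\le\E\Big\|\sum_j\epsilon_jY_j\Big\|_{S_p}^p\le2^p\E\Tr|W|^p.
\]
Testing $Y_j$ on a top eigenvector of $\Sigma_j$ gives $(\E\|Y_j\|^p)^{1/p}\gtrsim p\|\Sigma_j\|$. Also $\|Y_j\|\ge|X_j|^2-\|\Sigma_j\|$. Hence $(\E\|Y_j\|^p)^{1/p}\gtrsim\Tr\Sigma_j+p\|\Sigma_j\|$, which yields the remaining two terms.
\end{proof}

We now consider the operator norm. By homogeneity, assume $\Lambda=1$. Write $c_j=\Tr\Sigma_j$ and $B_j=\Sigma_j^{1/2}$. By Lemma \ref{lem:basic} and \eqref{eq:weak}, for all $x\in\CC^d$,
\begin{equation}\label{eq:norm}
c_j\le1,\qquad\|\Sigma_j\|\le\bs,\qquad\sum_jc_j|B_jx|^2\le|x|^2,\qquad\sum_j|B_jx|^4\le\bs^2|x|^4.
\end{equation}
For every complex matrix $D$ and all scalars $t_j$, we have
\begin{equation}\label{eq:S}
|x^TS_j(D)y|\le2c_j\|D\|\,|B_jx|\,|B_jy|,\qquad\Big\|\sum_jt_jS_j(D)\Big\|\le2\|D\|\max_j|t_j|.
\end{equation}
The second bound follows from the first and \eqref{eq:norm}. The main step is the following description of the mean resolvent.

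\begin{propo}\label{prop:dyson}
Assume $\Lambda=1$ and $\bs\le\eta^{12}$, where $0<\eta\le c$. Let $\operatorname{Im}z=\eta$, and put $G=(zI-W)^{-1}$, $N=\E G$ and $r_j=1+X_j^TGX_j$. Then $r_j\ne0$ and $\Tr(\Sigma_jN)\ne1$ for all $j$, and for all unit vectors $x,y\in\CC^d$,
\begin{align}
\|x^T(G-N)y\|_{L_2}&\lesssim\eta^9,\label{eq:a}\\
\|r_j^{-1}-1+\Tr(\Sigma_jN)\|_{L_2}&\lesssim\eta^5,\label{eq:b}\\
\|(zI-R(N))N-I\|&\lesssim\eta.\label{eq:c}
\end{align}
\end{propo}

Before proving it, we derive the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\eta=c_0\eps^9$, where $c_0$ is a small universal constant. We claim that if $\bs\le\eta^{12}$, then the event $\Omega=\{\|W\|\le1-2\eps\}$ has probability less than $\eps$. The claim gives $\E\|W\|\ge1-3\eps-\eta^{-12}\bs$, an inequality that is trivial when $\bs>\eta^{12}$. The theorem follows by rescaling $\eps$.

Suppose that $\bs\le\eta^{12}$ and $\mathbb P(\Omega)\ge\eps$. Let $\E_\Omega$ denote expectation conditional on $\Omega$, so that $|\E_\Omega\xi|\le\eps^{-1/2}\|\xi\|_{L_2}$. Set
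\[
\lambda=1-\eps,\qquad z=\lambda+i\eta,\qquad M=\E_\Omega(\lambda I-W)^{-1}.
\]
On $\Omega$ we have $\eps I\preceq\lambda I-W\preceq2I$. Hence $I/2\preceq M\preceq I/\eps$. Also $\|G-(\lambda I-W)^{-1}\|\le\eta\eps^{-2}$ on $\Omega$, and with \eqref{eq:a} this gives
\begin{equation}\label{eq:MN}
\|M-N\|\lesssim\eta\eps^{-2}.
\end{equation}

We check that $M$ is admissible. On $\Omega$, the real part of $G$ is positive definite and $\|G\|\le1/\eps$. So $\operatorname{Re}r_j\ge1$, and
\[
\operatorname{Re}r_j^{-1}\ge|r_j|^{-2}\ge(1+|X_j|^2/\eps)^{-2}.
\]
The variable $|X_j|^2$ has mean at most $1$ and variance at most $2\bs$, so $\E_\Omega|X_j|^2\le2$. By Jensen's inequality, $\E_\Omega\operatorname{Re}r_j^{-1}\ge\eps^2/7$. For small $c_0$, \eqref{eq:b} and \eqref{eq:MN} now give
\[
\operatorname{Re}\big(1-\Tr(\Sigma_jN)\big)\ge\eps^2/8,\qquad1-\Tr(\Sigma_jM)\ge\eps^2/8.
\]

These bounds and \eqref{eq:S} imply $\|R(M)\|\lesssim\eps^{-3}$ and $\|R(M)-R(N)\|\lesssim\eps^{-5}\|M-N\|\lesssim\eta\eps^{-7}$. Moreover, $\|N\|\lesssim1/\eps$. Since
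\[
(\lambda I-R(M))M-(zI-R(N))N=(\lambda I-R(M))(M-N)+(R(N)-R(M)-i\eta I)N,
\]
we deduce from \eqref{eq:c} that $\|(\lambda I-R(M))M-I\|\lesssim\eta\eps^{-8}=c_0\eps$. Multiply on the right by $M^{-1}$, whose norm is at most $2$. For small $c_0$ we obtain
\[
\|M^{-1}+R(M)\|\le\lambda+Cc_0\eps<1,
\]
which contradicts $\Lambda=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dyson}]
Let $G_j=(zI-W+X_jX_j^T)^{-1}$ and $q_j=X_j^TG_jX_j$. The matrices $G$ and $G_j$ are complex symmetric with norm at most $1/\eta$, and $G_j$ is independent of $X_j$. The resolvent identity gives
\begin{equation}\label{eq:rank}
r_j(1-q_j)=1,\qquad GX_j=r_jG_jX_j,\qquad G-G_j=GX_jX_j^TG_j.
\end{equation}
Also $|r_j|\le(1+|X_j|^2)/\eta$. We will repeatedly use H\"older's inequality under $\E_j$, together with the Gaussian moment bounds $\|X_j\|_{L_s}\lesssim\sqrt{c_j}$ and $\|X_j^Tv\|_{L_s}\lesssim|B_jv|$, valid for fixed $v\in\CC^d$ and bounded $s$.

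\textit{Step 1: removing a column.} By \eqref{eq:norm} and \eqref{eq:rank}, $|B_j(G-G_j)x|\le\eta^5|X_j|\,|X_j^TG_jx|$. Hence, for $s\in\{2,4\}$,
\begin{equation}\label{eq:cavity}
\|B_j(G-G_j)x\|_{L_s}\lesssim\eta^5\|B_jG_jx\|_{L_s}.
\end{equation}
As $\eta$ is small, it follows that $\|B_jG_jx\|_{L_s}\le2\|B_jGx\|_{L_s}$. The vector $Gx$ is the same for all $j$, so we may apply \eqref{eq:norm} to it and get
\begin{equation}\label{eq:sums}
\sum_jc_j\E|B_jG_jx|^2\lesssim\eta^{-2},\qquad\sum_j\E|B_jG_jx|^4\lesssim\eta^{20}.
\end{equation}

\textit{Step 2: concentration.} We have $x^T(G-G_j)y=r_j(X_j^TG_jx)(X_j^TG_jy)$. By the Efron--Stein inequality and \eqref{eq:sums},
\[
\E|x^T(G-N)y|^2\le\sum_j\E|x^T(G-G_j)y|^2\lesssim\eta^{-2}\sum_j\E|B_jG_jx|^2|B_jG_jy|^2\lesssim\eta^{18}.
\]
This proves \eqref{eq:a}. It also shows that $D_j=G_j-N$ satisfies $\|x^TD_jy\|_{L_2}\lesssim\eta^9$. Expanding in an eigenbasis of $\Sigma_j$, and using $|\Sigma_jx|\le\sqrt{c_j}\,|B_jx|$, we deduce
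\begin{equation}\label{eq:D}
\|\Tr(\Sigma_jD_j)\|_{L_2}\lesssim\eta^9c_j,\qquad\|B_jD_j\Sigma_jx\|_{L_2}\lesssim\eta^9c_j|B_jx|.
\end{equation}
Moreover,
\[
\E_j|q_j-\Tr(\Sigma_jG_j)|^2=2\|B_jG_jB_j\|_{S_2}^2\le2\bs\eta^{-2}\le2\eta^{10}.
\]
Thus $\|q_j-\Tr(\Sigma_jN)\|_{L_2}\lesssim\eta^5$, which is \eqref{eq:b}. From $1\le\|r_j\|_{L_2}\|1-q_j\|_{L_2}$ and $\|r_j\|_{L_2}\lesssim1/\eta$, we then get $|1-\Tr(\Sigma_jN)|\gtrsim\eta$. So $\rho_j=(1-\Tr(\Sigma_jN))^{-1}$ is well defined, and $|\rho_j|\lesssim1/\eta$.

\textit{Step 3: the equation.} Taking expectations in $(zI-W)G=I$ gives
\begin{equation}\label{eq:exact}
(zI-R(N))N-I=\sum_j\big(\E Y_jG-\rho_jS_j(N)N\big).
\end{equation}
Put $\omega_j=c_j|B_jx|\,\|B_jG_jy\|_{L_2}$. By \eqref{eq:norm}, \eqref{eq:sums} and the Cauchy--Schwarz inequality, $\sum_j\omega_j\lesssim1/\eta$. It therefore suffices to show that the $j$th term of \eqref{eq:exact}, tested against $x$ and $y$, is $O(\eta^2\omega_j)$.

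Using \eqref{eq:rank}, together with $\E\Sigma_jG_j=\E X_jX_j^TG_j$ and $r_j-1=r_jq_j$, we find
\[
x^T(\E Y_jG)y=\E r_j\theta_j,\qquad\theta_j=x^T(q_jI-\Sigma_jG_j)X_jX_j^TG_jy.
\]
We first replace $r_j$ by $\rho_j$. The bound
\[
|\theta_j|\le\eta^{-1}\big(|X_j|^2|X_j^Tx|+\sqrt{c_j}\,|B_jx|\,|X_j|\big)|X_j^TG_jy|
\]
gives $\|r_j\theta_j\|_{L_2}\lesssim\eta^{-2}\omega_j$. Since $r_j-\rho_j=r_j\rho_j(q_j-\Tr(\Sigma_jN))$, it follows that
\[
|\E(r_j-\rho_j)\theta_j|\lesssim\eta^{-1}\cdot\eta^5\cdot\eta^{-2}\omega_j=\eta^2\omega_j.
\]

Next, Wick's formula gives $\E_jq_jX_jX_j^T=\Tr(\Sigma_jG_j)\Sigma_j+2\Sigma_jG_j\Sigma_j$. Hence $\E_j\theta_j=x^TS_j(G_j)G_jy$, and
\[
\E\theta_j-x^TS_j(N)Ny=\E x^TS_j(D_j)G_jy+\E x^TS_j(N)(G_j-G)y.
\]
For the first term on the right, we use
\[
|x^TS_j(D_j)G_jy|\le\big(|\Tr(\Sigma_jD_j)|\,|B_jx|+|B_jD_j\Sigma_jx|\big)|B_jG_jy|,
\]
whose expectation is $O(\eta^9\omega_j)$ by \eqref{eq:D}. The second term is $O(\eta^4\omega_j)$ by \eqref{eq:S} and \eqref{eq:cavity}. After multiplication by $\rho_j$, both are $O(\eta^3\omega_j)$. This proves \eqref{eq:c}.
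\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18 (2008).

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).

\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016).

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).

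\bibitem{BrvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{CHZ} T. T. Cai, R. Han and A. R. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. \emph{Electron. J. Probab.} 27 (2022).

\bibitem{Fang} Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, 2026.

\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005).

\bibitem{Han} Q. Han. Exact spectral norm error of sample covariance. arXiv:2207.13594.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JX} M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities II: applications. \emph{Israel J. Math.} 167 (2008).

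\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23 (2017).

\bibitem{LvHY} R. Lata\l a, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214 (2018).

\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999).

\bibitem{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63 (1978).

\bibitem{McC} C. A. McCarthy. $c_p$. \emph{Israel J. Math.} 5 (1967).

\bibitem{Meller} R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

\bibitem{OS} P. Oliveira Santos. Almost sharp covariance and Wishart-type matrix estimation. arXiv:2307.09190.

\bibitem{PvH} E. Parmaksiz and R. van Handel. Computing extreme singular values of free operators. Preprint, 2025.

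\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
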